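# The Least Possible Risk of Stochastic Gradient Methods: Exact Costs, a Polyak–Łojasiewicz Threshold, and One Method for All Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the risk-sensitive cost of Gürbüzbalaban, Syed and Aybat can be when all first-order methods are allowed. For smooth strongly convex objectives and Gaussian gradient noise, we determine its leading term as the number of iterations $K$ grows. The answer changes form at a risk level fixed by the Polyak–Łojasiewicz constant of the objective. Below this level, the least cost is $(\log K)/K$ times the trace of a resolvent of the Hessian. Above it, the least risk-sensitive index is positive and has an explicit variational formula. We also find the best tail exponent of the cumulative suboptimality. The lower bounds hold for almost every linear perturbation of every objective. A single method attains them simultaneously, without knowing the objective, the noise level, the horizon or the risk parameter. Adaptivity is necessary: even on a quadratic with known Hessian, a method with predetermined coefficients is optimal at no more than one risk level.

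## 1. Introduction

Two stochastic gradient methods with the same expected error can differ greatly in how often they do badly. Gürbüzbalaban, Syed and Aybat [1] measure this difference by the *risk-sensitive cost*

$$
R_K(\theta)=\frac{2\sigma^2}{\theta(K+1)}\log\mathbb E\exp\Big(\frac{\theta S_K}{2\sigma^2}\Big),\qquad S_K=\sum_{k=0}^K\big(f(x_k)-f_*\big),
$$

with $R_K(0)=\mathbb ES_K/(K+1)$, and by the *risk-sensitive index* $\limsup_K R_K(\theta)$. They compute the index of constant-parameter generalized momentum methods (GMMs) on $\mu$-strongly convex quadratics in $\mathbb R^d$, under isotropic Gaussian noise of total variance $\sigma^2$. It is positive, and it is infinite beyond the threshold $d/H_\infty^2\le 2d\mu$, where $H_\infty$ is the worst-case noise gain of the method [2]. For other objectives they give upper bounds.

These results describe the risk of a given method. We ask how much of that risk belongs to the problem itself.

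> For a given objective, what is the least value of $R_K(\theta)$ over all first-order methods? Must one choose $\theta$ in advance to attain it?

**Contributions.** First, we find the least cost. Let $\mu_f$ be the Polyak–Łojasiewicz constant of $f$, and let $\lambda_1,\dots,\lambda_d$ be the Hessian eigenvalues at the minimizer. In the sense of Corollary 5.3, the optimum is

$$
\begin{aligned}
R_K(\theta)&\sim\frac{\log K}{K}\sum_{i=1}^d\frac{\sigma^2}{2d\lambda_i-\theta}&&\text{if }0\le\theta<2d\mu_f,\\
R_K(\theta)&\to\sup_x\Big\{f(x)-f_*-\frac d\theta\|\nabla f(x)\|^2\Big\}>0&&\text{if }\theta>2d\mu_f.
\end{aligned}\tag{1.1}
$$

The first line is a risk-sensitive Cramér–Rao bound. Its value depends only on the curvature at the minimizer, while its range of validity depends on the whole objective. We also determine the best exponent of $\mathbb P(S_K\ge t\log K)$ for every $t$.

Second, we show that $\theta$ need not be chosen. One explicit method, with no tuning parameters, attains (1.1) and every optimal tail exponent. Its guarantees extend to sub-Gaussian noise with an adversarial square-summable bias.

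Third, we show that predetermined coefficients cannot achieve this. On quadratics, such a method is optimal for at most one $\theta$. If it is optimal in expectation, as Polyak–Ruppert averaging is, its cost becomes infinite beyond one quarter of the optimal threshold.

## 2. Related Work

For $\theta=0$, logarithmic cumulative cost goes back to Lai and Robbins [3], and averaging attains the efficient covariance [4]. Lower bounds valid for almost every parameter are due to Rissanen [5]. Lemma D.2 is a quantitative form of his bound, proved by a likelihood-ratio argument in the spirit of Dawid [6].

For a known linear Gaussian model and a fixed $\theta$, risk-sensitive filtering is classical [7, 8]. Hassibi, Sayed and Kailath [9] proved that the least-mean-squares algorithm is $H_\infty$-optimal and risk-sensitive optimal. The factor four in Theorem 4.1 is the one in the $H_\infty$ bounds for least squares [10]. Nonlinear filters that combine average performance with one prescribed $H_\infty$ bound appear in [11]. These are the closest predecessors of our upper bound, and they correspond to a known quadratic objective. Merhav [12] bounds exponential moments of a single estimation error from below by changes of measure. Our lower bound also changes the measure, combining Bahadur's change of parameter [13] with a long-memory perturbation of the noise.

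In optimization, large deviations of stochastic gradient descent are studied in [14, 15]. Van Parys [16] finds the minimax failure exponent of the final output for nonsmooth convex problems, using a schedule tuned to the horizon and target accuracy. A conflict between optimal expected regret and light tails is known for bandits [17].

Our method builds on online learning. It uses quadratic surrogate losses [18, 19], a correction added to the running average of the iterates [20], and online gradient descent [21] to learn a preconditioner, as in [22]. To our knowledge, neither (1.1) for general objectives nor its simultaneous attainment was previously known.

**Notation.** The class $\mathcal C_\mu^L(\mathbb R^d)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $x_*$ for the minimizer, $\mathsf I$ for the identity, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The projection of $g$ onto the centered ball of radius $r$ is $[g]_r$. Throughout,

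$$
v=\frac{\sigma^2}{d},\qquad \eta=\frac{\theta}{2d},\qquad\text{so that}\qquad (K+1)R_K(\theta)=\frac v\eta\log\mathbb Ee^{\eta S_K/v}.
$$

## 3. Preliminaries

### 3.1. Methods and noise

At step $k\ge0$, a *method* chooses an iterate $x_k$ and a query point $y_k$, and receives $\nabla f(y_k)+w_{k+1}$. Both points are measurable functions of the earlier answers and an independent random seed. The method is not told $K$.

*Gaussian noise* means that the $w_k$ are independent $\mathcal N(0,v\mathsf I)$ vectors. Our upper bounds allow more.

**Assumption 3.1.** For some filtration $(\mathcal F_k)$, we have $w_{k+1}=\delta_k+\zeta_{k+1}$, where $\delta_k$ and $\zeta_k$ are $\mathcal F_k$-measurable, $\sum_k\|\delta_k\|^2\le\bar\delta^2$ almost surely for a constant $\bar\delta$, and

$$
\mathbb E\big[e^{\langle a,\zeta_{k+1}\rangle}\mid\mathcal F_k\big]\le e^{v\|a\|^2/2}\qquad(a\in\mathbb R^d).
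$$

A method that always returns $x_*$ has zero cost on $f$, so lower bounds must involve a family of objectives. We use

$$
f^u(x)=f(x)-\langle u,x\rangle,\qquad u\in\mathbb R^d.
$$

A method is *consistent* on this family if, under Gaussian noise, $S_K/K\to0$ in probability for every $u$. It may know $f$, $\sigma$ and $\theta$, but not $u$.

Set $Y_k=u-w_k$. The oracle returns $\nabla f(y_k)-Y_{k+1}$. Hence $x_k$ is a function of $Y_1,\dots,Y_k$ and the seed, and this function does not depend on $u$. We will change the law of the $Y_k$ using the standard relative entropy inequalities

$$
\log\mathbb E_{\mathbb P}e^Z\ge\mathbb E_{\mathbb Q}Z-\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\tag{3.1}
$$

### 3.2. Quantities attached to the objective

For $f\in\mathcal C_\mu^L(\mathbb R^d)$, define

$$
\mu_f=\inf_{x\ne x_*}\frac{\|\nabla f(x)\|^2}{2(f(x)-f_*)}\in[\mu,L],\qquad
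\Psi_f(\eta)=\sup_x\Big\{f(x)-f_*-\frac{\|\nabla f(x)\|^2}{2\eta}\Big\}.
$$

Then $\Psi_f(\eta)=0$ exactly when $\eta\le\mu_f$. As $\Psi_f$ is convex in $1/\eta$, it equals its right limit $\Psi_f(\eta+)$, except possibly at the one point beyond which it is infinite.

Call $f$ *regular* if $\nabla f$ is differentiable at $x_*$. In that case $H=\nabla^2f(x_*)$ has eigenvalues $\mu_f\le\lambda_1\le\dots\le\lambda_d$, and we put

$$
C_f(\eta)=\frac v2\sum_{i=1}^d\frac1{\lambda_i-\eta},\qquad
I_f(t)=\sup_{0\le\eta<\mu_f}\frac\eta v\big(t-C_f(\eta)\big).
$$

## 4. Analysis for Strongly Convex Quadratics

Let $f(x)=\frac12x^\top Hx$ with $\lambda_1=\mu$, and let the noise be Gaussian. All the $f^u$ then have $\mu_{f^u}=\mu$ and $C_{f^u}=C_f$.

Call a method *affine* if its iterates and queries are affine functions of the earlier answers, with deterministic coefficients. These may be matrices depending on $H$, $\sigma$, $\theta$ and $k$. This class includes GMMs with any predetermined parameter schedule, preconditioning and averaging.

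For $0\le\theta<2d\mu$, call a method *$\theta$-optimal* if, for every $u$,

$$
\limsup_{K\to\infty}\frac K{\log K}R_K(\theta)\le C_f(\eta).
$$

Theorem 5.1 will justify the name.

**Theorem 4.1.**

1. *No affine method is $\theta$-optimal for two different values of $\theta$.*
2. *If an affine method is $0$-optimal and $\theta>d\mu/2$, then $R_K(\theta)=\infty$ for all large $K$.*

*Proof.* See Appendix A. ∎

The Polyak–Ruppert averages of stochastic gradient descent are $0$-optimal [4]. They therefore have infinite cost on three quarters of the range $(0,2d\mu)$.

## 5. Main Results for Strongly Convex Objectives

### 5.1. Lower bounds for all methods

**Theorem 5.1.** *Let $f\in\mathcal C_\mu^L(\mathbb R^d)$, let the noise be Gaussian, and run any consistent method on $f^u$.*

1. *For every $u$ and every $\theta>0$, we have $\liminf_KR_K(\theta)\ge\Psi_{f^u}(\eta)$.*
2. *For Lebesgue-almost every $u$, the function $f^u$ is regular and, for all $0\le\eta<\mu_{f^u}$ and $t>0$,*

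$$
\liminf_{K\to\infty}\frac K{\log K}R_K(\theta)\ge C_{f^u}(\eta),\qquad
\liminf_{K\to\infty}\frac{\log\mathbb P(S_K\ge t\log K)}{\log K}\ge-I_{f^u}(t).
$$

*Proof.* See Appendix B. ∎

### 5.2. One method for all risk levels

The method queries its own iterates. Let $b_k=\log\log(k+15)$, take any $x_0$, and set $W_1=\mathsf I$. Write

$$
G_k=[\nabla f(x_k)+w_{k+1}]_{2^k},\qquad \bar x_k=\frac1k\sum_{j<k}x_j,\qquad\bar G_k=\frac1k\sum_{j<k}G_j.
$$

For $k\ge1$, split $\bar G_k$ into $p_k=[\bar G_k]_{b_k^2/\sqrt k}$ and $q_k=\bar G_k-p_k$, and set

$$
x_k=\bar x_k-W_kp_k-b_kq_k,\qquad
W_{k+1}=\Pi_{k+1}\Big(W_k+\frac{G_kp_k^\top+p_kG_k^\top}{2b_k^5}\Big).\tag{5.1}
$$

Here $\Pi_k$ is the Frobenius projection onto the symmetric matrices with spectrum in $[1/b_k,b_k]$.

With a fixed matrix $W$ and no clipping, (5.1) is gradient descent with matrix step $W/(k+1)$. The matrix suited to risk level $\theta$ is $(H-\eta\mathsf I)^{-1}$. The update of $W_k$ competes with every fixed matrix on every sample path, including the rare paths that dominate an exponential moment. The term $b_kq_k$ acts when the average gradient is unusually large. It makes the method follow gradient descent with scalar step about $b_k/k$, which produces the threshold $\mu_f$. Clipping at $2^k$ keeps the first few iterates bounded.

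**Theorem 5.2.** *Let $f\in\mathcal C_\mu^L(\mathbb R^d)$ and let Assumption 3.1 hold. The method (5.1) satisfies the following.*

1. *For every $\theta>0$, we have $\limsup_KR_K(\theta)\le\Psi_f(\eta+)$.*
2. *If $f$ is regular, then for all $0\le\eta<\mu_f$ and $t>0$,*

$$
\limsup_{K\to\infty}\frac K{\log K}R_K(\theta)\le C_f(\eta),\qquad
\limsup_{K\to\infty}\frac{\log\mathbb P(S_K\ge t\log K)}{\log K}\le-I_f(t).
$$

*Proof.* See Appendix C. ∎

**Corollary 5.3.** *Let $f\in\mathcal C_\mu^L(\mathbb R^d)$ and let the noise be Gaussian. For almost every $u$, the method (5.1) satisfies (1.1) with $f^u$ in place of $f$, with at most one exceptional $\theta$ in the second line. Moreover,*

$$
\mathbb P(S_K\ge t\log K)=K^{-I_{f^u}(t)+o(1)}\qquad\text{for every }t>0.
$$

*No consistent method improves any of these asymptotic values on a set of $u$ of positive measure.*

*Proof.* Jensen's inequality gives $R_K(0)\le R_K(\theta)$, so Theorem 5.2(1) with small $\theta$ shows that (5.1) is consistent. Now combine the two theorems. ∎

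**Remark 5.4.** If $f$ is quadratic with $H=\mu\mathsf I$, then $I_f(t)=\frac d2\big(\sqrt{2\mu t}/\sigma-1\big)_+^2$.

Nonquadratic objectives can behave differently. Take the regularized Huber function on $\mathbb R$ with minimizer $0$, curvature $L$ on $(-1,1)$, and curvature $\mu<L$ elsewhere. Here $H=L$ and $\mu_f=\mu$. The optimal constant $\sigma^2/(2L-\theta)$ stays bounded as $\theta\uparrow2\mu$, yet every consistent method has infinite index for $\theta>2\mu$.

## 6. Conclusion

The least risk-sensitive cost is governed by the Hessian at the minimizer up to the level $2d\mu_f$, and by the global shape of the objective beyond it. Different risk levels conflict for affine methods, and adaptivity removes the conflict to leading order.

The results are asymptotic. The lower-order terms in our proof decay very slowly, and we do not claim an accelerated initial phase for (5.1). We have not treated persistent bias or determined the order of the least cost at $\theta=2d\mu_f$.

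## Appendix A. Proof of Theorem 4.1

Let $\Gamma$ be the $K\times K$ Cesàro matrix of Lemma D.1. Work in an eigenbasis of $H$, and put $e_{k,i}=\lambda_ix_{k,i}-u_i$. Then $S_K=\sum_{k,i}e_{k,i}^2/(2\lambda_i)$.

Consider a $\theta$-optimal affine method. Let $B_i$ be the lower triangular matrix whose $(k,j)$ entry, for $1\le j,k\le K$, is the coefficient of $Y_{j,i}$ in $\lambda_ix_{k,i}$. Increasing $u_i$ by one changes the mean of $(e_{k,i})_{k=1}^K$ by $B_i\mathbf1-\mathbf1$. Since $\mathbb ES_K=O(\log K)$ for each $u$, we get $\|B_i\mathbf1-\mathbf1\|^2=O(\log K)$.

Set $a_i=\eta/(\lambda_i-\eta)$ and $N_i=B_i(\mathsf I+a_i\Gamma)$. The matrix $N_i$ is lower triangular and $\Gamma\mathbf1=\mathbf1$. By Cauchy–Schwarz,

$$
\langle N_i,\Gamma\rangle_F=(1+a_i)\sum_{k=1}^K\frac{(B_i\mathbf1)_k}k=(1+a_i)\log K+O(\sqrt{\log K}).
$$

Consequently,

$$
\|N_i\|_F^2=\|N_i-(1+a_i)\Gamma\|_F^2+(1+a_i)^2\log K+O(\sqrt{\log K}).
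$$

Under $\mathbb Q$, let the vectors $(Y_{k,i})_{k=1}^K$, for $i=1,\dots,d$, be independent Gaussians with mean $u_i\mathbf1$ and covariance $v(\mathsf I+a_i\Gamma)(\mathsf I+a_i\Gamma)^\top$. Then $\mathbb E_{\mathbb Q}S_K\ge\sum_iv\|N_i\|_F^2/(2\lambda_i)$. For $\eta>0$ we have $(1+a_i)^2/\lambda_i-a_i^2/\eta=1/(\lambda_i-\eta)$. Thus (3.1) and Lemma D.1 give

$$
(K+1)R_K(\theta)\ge C_f(\eta)\log K+\sum_i\frac v{2\lambda_i}\|N_i-(1+a_i)\Gamma\|_F^2-O(\sqrt{\log K}).
$$

This also holds for $\eta=0$, when $\mathbb Q=\mathbb P$. Write $A\approx A'$ if $\|A-A'\|_F^2=o(\log K)$. Optimality forces

$$
B_1(\mathsf I+a_1\Gamma)\approx(1+a_1)\Gamma.\tag{A.1}
$$

If (A.1) holds for two values of $a_1$, then $B_1\Gamma\approx\Gamma$ and $B_1\approx\Gamma$. Since $\|\Gamma\|\le2$, it follows that $\Gamma^2\approx\Gamma$. However,

$$
\Gamma^2-\Gamma=2\mathsf I+(\Gamma+\mathsf I)(\Gamma-2\mathsf I).
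$$

Lemma D.1(c) with $\epsilon=1/3$ therefore gives at least $c\log K$ orthonormal vectors with $\|(\Gamma^2-\Gamma)z\|\ge1$. This contradiction proves part 1.

For a $0$-optimal method, $B_1\approx\Gamma$. For each $\epsilon$, one of the vectors in Lemma D.1(c) then satisfies $\|(B_1-\Gamma)z\|=o(1)$. Hence $\liminf_K\|B_1\|\ge2$. The Gaussian vector $(e_{k,1})_{k=1}^K$ has covariance at least $vB_1B_1^\top$, so $\mathbb Ee^{\eta S_K/v}=\infty$ whenever $\eta\|B_1\|^2>\mu$. For $\eta>\mu/4$, this holds for all large $K$. ∎

## Appendix B. Proof of Theorem 5.1

Let $\mathbb P_u$ denote the law under which the $Y_k$ are independent $\mathcal N(u,v\mathsf I)$ vectors. Losses are always measured with $f^u$.

**Step 1: changing the minimizer.** Fix $u'$, let $x'$ minimize $f^{u'}$, and put $\Delta=f^u(x')-f^u_*$. Note that $\nabla f^u(x')=u'-u$. Under $\mathbb P_{u'}$, consistency and strong convexity give $n^{-1}\sum_{k<n}\|x_k-x'\|^2\to0$ in probability. By convexity, for each $\epsilon>0$,

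$$
\mathbb P_{u'}\Big(\sum_{k<n}\big(f^u(x_k)-f^u_*\big)\ge n(\Delta-\epsilon)\Big)\to1.\tag{B.1}
$$

The relative entropy of $\mathbb P_{u'}$ with respect to $\mathbb P_u$ is $\|u'-u\|^2/(2v)$ per observation. Hence (3.1) yields

$$
\liminf_KR_K(\theta)\ge\Delta-\frac{\|\nabla f^u(x')\|^2}{2\eta}.
$$

Every point $x'$ arises from some $u'$, which proves part 1.

**Step 2: noise with long memory.** Fix $u'$, $s\ge0$ and a symmetric matrix $A\succeq0$, all rational. Put

$$
K_j=\lceil e^{j^2}\rceil,\qquad n=\lfloor s\log K_j\rfloor,\qquad N=K_j-n.
$$

For large $j$, define a law $\mathbb Q_u^j$ as follows. The first $n$ observations are independent $\mathcal N(u',v\mathsf I)$ vectors. Independently, draw i.i.d. $X_1,\dots,X_N\sim\mathcal N((\mathsf I+A)^{-1}u,v\mathsf I)$ and set

$$
Y_{n+k}=X_k+\frac Ak\sum_{i\le k}X_i.
$$

These later observations have mean $u$. Applying Lemma D.1(b) in an eigenbasis of $A$ gives

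$$
\mathrm{KL}(\mathbb Q_u^j\|\mathbb P_u)=\Big(\frac{s\|u'-u\|^2}{2v}+\frac{\|A\|_F^2}2+o(1)\Big)\log K_j.\tag{B.2}
$$

Take a rational vector $\xi\ne0$, a rational $\epsilon\in(0,1)$, and a closed interval $J$ with rational endpoints. Let $\pi_J$ be the projection onto $J$, and put $\xi'=(\mathsf I+A)\xi$. Consider the inequality

$$
\sum_{k<N}\big(\pi_J\langle\xi,\nabla f(x_{n+k})\rangle-\langle\xi,u\rangle\big)^2\ge(1-\epsilon)v\|\xi'\|^2\log N.\tag{B.3}
$$

Give $(\mathsf I+A)^{-1}u$ the prior $\mathcal N(0,v\mathsf I)$. After division by $\sqrt v\|\xi'\|$, the parameter $\langle\xi,u\rangle$ and the observations $\langle\xi',X_k\rangle$ follow the model of Lemma D.2. The first $n$ observations, the seed, and the components of the $X_k$ orthogonal to $\xi'$ are independent of them.

The prior average of the $\mathbb Q_u^j$-probability that (B.3) fails is therefore $O(j^{-2})$. This is summable, so for almost every $u$ the failure probability tends to zero. Discard the exceptional null sets for all rational choices above.

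Also discard the $u$ for which $f^u$ is not regular. They form a null set, because $\nabla f$ is differentiable almost everywhere and, being Lipschitz, maps null sets to null sets.

**Step 3: from estimation error to suboptimality.** Fix a remaining $u$, and let $H$ be the Hessian of $f^u$ at its minimizer. Choose rational $\xi_1,\dots,\xi_d$ such that $\sum_i\xi_i\xi_i^\top\prec H^{-1}$ is as close to $H^{-1}$ as desired.

Near the minimizer, $f^u-f^u_*=(\frac12+o(1))\|\nabla f^u\|_{H^{-1}}^2$. Outside any neighborhood of it, $f^u-f^u_*$ is bounded away from zero. So for some $r>0$,

$$
f^u(x)-f^u_*\ge\frac12\sum_i\min\{\langle\xi_i,\nabla f(x)-u\rangle^2,r^2\}\qquad\text{for all }x.
$$

For each $i$, take an interval $J\ni\langle\xi_i,u\rangle$ of length at most $r$. The minimum above then dominates the corresponding summand in (B.3). Together with (B.1), this shows that $\mathbb Q_u^j(S_{K_j}\ge t\log K_j)\to1$ whenever

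$$
t<s\Delta+\frac v2\operatorname{tr}\big((\mathsf I+A)^2H^{-1}\big).\tag{B.4}
$$

Apply (3.1) and (B.2). Since $S_K$ is nondecreasing and $\log K_{j+1}/\log K_j\to1$, every $t$ satisfying (B.4) obeys

$$
\mathcal J(t):=-\liminf_K\frac{\log\mathbb P_u(S_K\ge t\log K)}{\log K}\le\frac{s\|u'-u\|^2}{2v}+\frac{\|A\|_F^2}2.
$$

By continuity, $u'$, $s$ and $A$ may now be real.

**Step 4: optimization.** For $0\le\eta<\mu_{f^u}$, take $A=\eta(H-\eta\mathsf I)^{-1}$. The trace term in (B.4) becomes

$$
t_\eta=\frac v2\sum_i\frac{\lambda_i}{(\lambda_i-\eta)^2},\qquad\text{and}\qquad\frac{\|A\|_F^2}2=\frac\eta v\big(t_\eta-C_{f^u}(\eta)\big).
$$

Choose $u'$ with $\|u'-u\|^2/(2\Delta)$ close to $\mu_{f^u}$, and choose $s$ so that $s\Delta$ slightly exceeds $(t-t_\eta)_+$. In the limit,

$$
\mathcal J(t)\le\frac{\mu_{f^u}}v(t-t_\eta)_++\frac\eta v\big(t_\eta-C_{f^u}(\eta)\big).\tag{B.5}
$$

If $t\le t_0$, take $\eta=0$. If $t=t_\eta$ for some $\eta<\mu_{f^u}$, take that $\eta$. Otherwise let $\eta\uparrow\mu_{f^u}$. In each case $\mathcal J(t)\le I_{f^u}(t)$.

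For $\eta>0$, (B.5) also gives

$$
\mathbb Ee^{\eta S_K/v}\ge K^{\eta t_\eta/v}\,\mathbb P_u(S_K\ge t_\eta\log K)\ge K^{\eta C_{f^u}(\eta)/v-o(1)}.
$$

For $\eta=0$, use (B.4) with $s=0$ and $A=0$, when $\mathbb Q_u^j=\mathbb P_u$. ∎

## Appendix C. Proof of Theorem 5.2

The proof blends two descent inequalities. One is useful everywhere and yields the threshold. The other yields the sharp constant near the minimizer.

By translation, assume $x_*=0$ and $f_*=0$. Put $g_k=\nabla f(x_k)$, $\tilde g_k=g_k+\delta_k$, and

$$
E_k=\|x_k\|^2+\|\bar x_k\|^2+b_k^2\|\delta_k\|^2,\qquad
T_k=\|\zeta_{k+1}\|^2\,\mathbf1\{\|\zeta_{k+1}\|>\sqrt k/2\}.
$$

Constants in $O(\cdot)$ are deterministic and independent of $k$ and $K$, and all $o(1)$ factors are deterministic. We have $\|\tilde g_k\|^2=O(E_k)$. For $k\ge1$, we also have $b_k\ge1$ and $0\le k(b_{k+1}-b_k)\le1$, so $b_k/k$ is nonincreasing.

Hardy's inequality and strong convexity give

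$$
\sum_{k=1}^KE_k\le\frac{10}\mu S_K+\bar\delta^2b_K^2.\tag{C.1}
$$

The vectors $p_k$ and $q_k$ point in the same direction. Projecting $\bar x_k-x_k$ onto that direction gives $\|\bar x_k-x_k\|\ge\|p_k\|/b_k+b_k\|q_k\|$. Together with (5.1), this yields

$$
\|q_k\|^2\le\frac{2E_k}{b_k^2},\qquad\|\bar G_k\|^2\le2b_k^2E_k,\qquad\|x_k-\bar x_k\|\le b_k\|\bar G_k\|.\tag{C.2}
$$

Finally, $\|\bar G_k\|\le2^k/k$ and $\bar x_{k+1}-\bar x_k=(x_k-\bar x_k)/(k+1)$. Hence

$$
\|x_k\|+\|\bar x_k\|+b_k\|\bar G_k\|=O(b_k2^k/k).\tag{C.3}
$$

### C.1. Two descent inequalities

**Lemma C.1.** *Let $\tilde y_k=\bar x_k-b_k\bar G_k$, $h_k=\nabla f(\tilde y_k)$ and $U_k=kf(\tilde y_k)/b_k$. Then $\|h_k-g_k\|\le Lb_k^3/\sqrt k$ and*

$$
\langle G_k,h_k\rangle\le U_k-U_{k+1}+O\Big(\frac{E_k}{b_k}+\frac{b_k^6}k+\frac{b_k}k\|\zeta_{k+1}\|^2\Big).
$$

*Proof.* The vector $x_k-\tilde y_k=(b_k\mathsf I-W_k)p_k$ has norm at most $b_k^3/\sqrt k$. This proves the first claim and gives $f(\tilde y_k)+\|h_k\|^2=O(E_k+b_k^6/k)$. Direct substitution shows that

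$$
\tilde y_{k+1}=\tilde y_k-\frac{b_{k+1}}{k+1}(G_k-r_k),\qquad
r_k=\frac{x_k-\tilde y_k-k(b_{k+1}-b_k)\bar G_k}{b_{k+1}}.
$$

Here $\|r_k\|\le2\|p_k\|+\|q_k\|$, so $b_k\|r_k\|^2=O(b_k^5/k+E_k/b_k)$. By smoothness and $b_{k+1}\ge b_k$,

$$
U_{k+1}\le U_k+\frac{f(\tilde y_k)}{b_k}-\langle h_k,G_k-r_k\rangle+\frac{Lb_k}k\big(\|G_k\|^2+\|r_k\|^2\big).
$$

Now use $\langle h_k,r_k\rangle\le\|h_k\|^2/b_k+b_k\|r_k\|^2$ and $\|G_k\|^2\le2\|\tilde g_k\|^2+2\|\zeta_{k+1}\|^2$. ∎

**Lemma C.2.** *Fix $P\succ0$. Put $W=P^{-1}$, $\tilde x_k=x_k-Wq_k$ and $D_k=\|W_k-W\|_F^2$. For all large $k$,*

$$
\begin{aligned}
\langle G_k,\tilde x_k\rangle\le{}&\tfrac12\|x_k\|_P^2+V_k-V_{k+1}+\tfrac12b_k^5(D_k-D_{k+1})\\
&+\frac{\|\zeta_{k+1}\|_W^2}{2k}+m_k\|\zeta_{k+1}\|^2+\frac{b_k}kT_k+O(E_k/b_k).
\end{aligned}
$$

*Here $0\le V_k=O(kb_k^2E_k)$. The variable $m_k\ge0$ is $\mathcal F_k$-measurable and is both $O(b_k/k)$ and $O((E_k+1/k)/b_k)$.*

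*Proof.* Let $z_k=\bar x_k-W\bar G_k$. Then $\tilde x_k=z_k+(W-W_k)p_k-b_kq_k$. We bound the three inner products separately.

First, $(k+1)z_{k+1}=k(z_k-WG_k/k)+x_k$. Convexity of $\|\cdot\|_P^2$ gives

$$
\langle G_k,z_k\rangle\le\frac k2\|z_k\|_P^2-\frac{k+1}2\|z_{k+1}\|_P^2+\frac12\|x_k\|_P^2+\frac{\|G_k\|_W^2}{2k}.
$$

Second, $\Pi_{k+1}W=W$ for large $k$. Since the projection is nonexpansive and $\|p_k\|^2\le b_k^4/k$,

$$
\langle G_k,(W-W_k)p_k\rangle\le\frac{b_k^5}2(D_k-D_{k+1})+\frac{\|G_k\|^2}{2kb_k}.
$$

Third, put $\rho_k=b_k^2\sqrt k$ and $\chi_k(s)=\frac{b_k}{2k}(\|s\|-\rho_k)_+^2$. This function has a $(b_k/k)$-Lipschitz gradient and vanishes on the ball of radius $\rho_k$. Also $\chi_{k+1}\le\chi_k$ and $\nabla\chi_k(k\bar G_k)=b_kq_k$. Therefore

$$
-b_k\langle G_k,q_k\rangle\le\chi_k(k\bar G_k)-\chi_{k+1}\big((k+1)\bar G_{k+1}\big)+\frac{b_k}{2k}\|G_k\|^2\,\mathbf1\{k\|\bar G_k\|+\|G_k\|>\rho_k\}.
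$$

The indicator is at most $J_k+\mathbf1\{\|\zeta_{k+1}\|>\sqrt k/2\}$, where $J_k=\mathbf1\{k\|\bar G_k\|+\|\tilde g_k\|>\rho_k/2\}$. By (C.2),

$$
\frac{b_k}kJ_k\le\frac8{b_k^3}\big(\|\bar G_k\|^2+\|\tilde g_k\|^2\big)=O(E_k/b_k).
$$

Add the three bounds, with $V_k=\frac k2\|z_k\|_P^2+\chi_k(k\bar G_k)$. The estimate on $V_k$ follows from (C.2). Since clipping only shortens a vector,

$$
\|G_k\|_W^2\le(1+b_k^{-1})\|\zeta_{k+1}\|_W^2+(1+b_k)\|\tilde g_k\|_W^2.
$$

Bounding $\|G_k\|^2$ as in Lemma C.1 proves the claim with $m_k=(1+\|W\|)/(kb_k)+b_kJ_k/k$. ∎

### C.2. Completion of the proof

Fix $0<\eta<\tau$. We treat two choices of weights $\omega_k$ and event $\Omega_K$ together.

**(a)** Suppose $\Psi_f(\tau)<\infty$. Take $\omega_k=0$ and $P=\mathsf I$, and let $\Omega_K$ be the whole probability space.

**(b)** Suppose $f$ is regular and $\tau<\tau'<\mu_f$, so that $\Psi_f(\tau)=0$. Take

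$$
P=H-\tau'\mathsf I,\qquad \ell=\sqrt{\log K},\qquad\omega_k=\min\{1,(\ell^{-1}\log k-1)_+\}.
$$

By regularity there is $r>0$ such that

$$
\langle\nabla f(x),x\rangle-\tfrac\tau2\|x\|^2\ge f(x)+\tfrac12\|x\|_P^2\qquad(\|x\|\le r).\tag{C.4}
$$

Let $\Omega_K$ be the event that $\|x_k\|\le r$ for all $e^\ell\le k\le K$.

In both cases let $k_1=\lceil\log\log\log K\rceil$ and take $K$ large. Unmarked sums run over $k_1\le k\le K$. By (C.3), $S_{k_1}+U_{k_1}=O(4^{k_1})=o(\log K)$. Set

$$
\epsilon_k=\frac{E_k+1/k}{b_k}+\frac{(1-\omega_k)b_k^6}k,\qquad N_K=b_K^6\sum\frac{1-\omega_k}k.
$$

Since $b_{k_1}\to\infty$, (C.1) gives $\sum\epsilon_k\le o(1)(S_K+\log K)+N_K$.

**Step 1: a bound for each iterate.** Define the $\mathcal F_k$-measurable vector

$$
\phi_k=(1-\omega_k)h_k/\tau+\omega_k\tilde x_k
$$

and the concave function $F_k(\phi)=\langle g_k,\phi\rangle-\frac\tau2\|\phi\|^2$. By Lemma C.1,

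$$
F_k(h_k/\tau)=\frac{\|g_k\|^2-\|g_k-h_k\|^2}{2\tau}\ge f(x_k)-\Psi_f(\tau)-O(b_k^6/k).
$$

By (C.2), $F_k(\tilde x_k)=F_k(x_k)+O(E_k/b_k)$. On $\Omega_K$, concavity and (C.4) therefore give

$$
f(x_k)\le\Psi_f(\tau)+\langle g_k,\phi_k\rangle-\frac\tau2\|\phi_k\|^2-\frac{\omega_k}2\|x_k\|_P^2+O(\epsilon_k).\tag{C.5}
$$

Write $g_k=G_k-\zeta_{k+1}-\delta_k+c_k$, where $c_k$ is the clipping error. The bias contributes

$$
|\langle\delta_k,\phi_k\rangle|\le b_k\|\delta_k\|^2+\|\phi_k\|^2/b_k=O(\epsilon_k).
$$

By (C.3), $\|\phi_k\|=O(b_k2^k/k)$ and, for large $k$, $\|\tilde g_k\|\le2^{k-1}$. Thus $c_k\ne0$ implies $\|\zeta_{k+1}\|>2^{k-1}$ and $\|c_k\|\le\|\zeta_{k+1}\|$. It follows that $|\langle c_k,\phi_k\rangle|=O(b_kT_k/k)$.

**Step 2: summation.** Bound $\langle G_k,\phi_k\rangle$ by Lemmas C.1 and C.2. The terms in $\|x_k\|_P^2$ cancel. The weights are nondecreasing, with $\omega_{k_1}=0$ and increments $O(1/(k\ell))$. Summation by parts gives

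$$
\sum(1-\omega_k)(U_k-U_{k+1})\le U_{k_1},\qquad
\sum\omega_k(V_k-V_{k+1})\le O(b_K^2/\ell)\sum E_k,
$$

$$
\sum\omega_kb_k^5(D_k-D_{k+1})\le b_K^5\max_{k\le K}D_k=O(b_K^7).
$$

All three bounds are at most $o(1)(S_K+\log K)$.

For a large constant $c$, the remaining quadratic noise terms at step $k$ are at most $\zeta_{k+1}^\top M_k\zeta_{k+1}+cb_kT_k/k$, where

$$
M_k=\frac{\omega_kW}{2k}+\Big(\omega_km_k+\frac{c(1-\omega_k)b_k}k\Big)\mathsf I.
$$

This matrix is $\mathcal F_k$-measurable and satisfies

$$
\|M_k\|=O(b_k/k),\qquad (1+b_k^{-1})\operatorname{tr}M_k\le\frac{\operatorname{tr}W}{2k}+O(\epsilon_k).
$$

Summing (C.5), we obtain on $\Omega_K$

$$
(1-o(1))S_K\le Z_1+Z_2+Z_3+\Lambda_K,\tag{C.6}
$$

where

$$
\Lambda_K=K\Psi_f(\tau)+\Big(\frac v2\operatorname{tr}W+o(1)\Big)\log K+O(N_K)
$$

is deterministic and

$$
\begin{aligned}
Z_1&=\sum\Big(-\langle\zeta_{k+1},\phi_k\rangle-\frac\tau2\|\phi_k\|^2\Big),\\
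Z_2&=\sum\big(\zeta_{k+1}^\top M_k\zeta_{k+1}-(1+b_k^{-1})v\operatorname{tr}M_k\big),\qquad
Z_3=c\sum\frac{b_k}kT_k.
\end{aligned}
$$

**Step 3: exponential moments.** Assumption 3.1 and successive conditioning give $\mathbb Ee^{\tau Z_1/v}\le1$. Fix $\gamma>0$. For large $K$, every $k\ge k_1$ satisfies $2\gamma v\|M_k\|\le1/(1+b_k)$ and $\gamma cb_k/k\le1/(8v)$. Lemma D.3 then gives $\mathbb Ee^{\gamma Z_2}\le1$ and $\mathbb Ee^{\gamma Z_3}=O(1)$.

By Hölder's inequality, $\mathbb Ee^{\eta'(Z_1+Z_2+Z_3)/v}=O(1)$ for any fixed $\eta'\in(\eta,\tau)$. Since eventually $\eta/(1-o(1))\le\eta'$, (C.6) implies

$$
\frac v\eta\log\mathbb E\big[e^{\eta S_K/v}\mathbf1_{\Omega_K}\big]\le(1+o(1))\Lambda_K+O(1).\tag{C.7}
$$

In case (a), this reads

$$
(K+1)R_K(\theta)\le(1+o(1))K\Psi_f(\tau)+O(b_K^6\log K).\tag{C.8}
$$

Letting $\tau\downarrow\eta$ proves part 1.

**Step 4: localization in case (b).** Apply (C.8) with $(\tau,\tau')$ in place of $(\eta,\tau)$. It gives $\log\mathbb Ee^{\tau S_K/v}=O(b_K^6\log K)$. By Markov's inequality, sub-Gaussian tail bounds and a union bound, the following hold outside an event of probability $e^{-c'\log^2K}$, for some $c'>0$:

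$$
S_K\le\log^2K,\qquad\|\zeta_k\|\le\log K,\qquad\Big\|\sum_{j\le k}\zeta_j\Big\|\le\sqrt k\log K\quad(k\le K).
$$

When they hold, the oracle answers before step $K$ have norm $O(\log K)$, so only $O(\log\log K)$ of them are clipped. Cauchy–Schwarz then gives $\|\bar x_k\|+\|\bar G_k\|=O(\log K/\sqrt k)$ for $e^\ell\le k\le K$. By (C.2), for these $k$,

$$
\|x_k\|=O(b_Ke^{-\ell/2}\log K)\le r.
$$

Thus $\mathbb P(\Omega_K^c)\le e^{-c'\log^2K}$, and Hölder's inequality yields

$$
\mathbb E\big[e^{\eta S_K/v}\mathbf1_{\Omega_K^c}\big]\le\big(\mathbb Ee^{\tau S_K/v}\big)^{\eta/\tau}\,\mathbb P(\Omega_K^c)^{1-\eta/\tau}\to0.
$$

In case (b), $N_K=O(b_K^6\ell)=o(\log K)$ and $\frac v2\operatorname{tr}W=C_f(\tau')$. Hence (C.7) gives $\limsup_K\frac K{\log K}R_K(\theta)\le C_f(\tau')$. Let $\tau,\tau'\downarrow\eta$.

The case $\eta=0$ follows from $R_K(0)\le R_K(\theta)$ by letting $\theta\downarrow0$. The tail bound follows from Markov's inequality on optimizing over $\eta$. ∎

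## Appendix D. Supporting Lemmas

**Lemma D.1.** *Let $\Gamma$ be the $N\times N$ matrix with $\Gamma_{kj}=k^{-1}\mathbf1\{j\le k\}$.*

*(a) We have $\|\Gamma\|\le2$ and $\|\Gamma\|_F^2=\operatorname{tr}\Gamma=\log N+O(1)$.*

*(b) For fixed $a\ge0$ and a standard Gaussian vector $Z$, the law of $(\mathsf I+a\Gamma)Z$ has relative entropy $\frac{a^2}2\log N+O(1)$ with respect to the law of $Z$.*

*(c) For each $\epsilon>0$ there is $c>0$ such that, for large $N$, at least $c\log N$ orthonormal vectors satisfy $\|\Gamma z-2z\|\le\epsilon$.*

*Proof.* The norm bound is Hardy's inequality, and the rest of (a) is direct. The relative entropy in (b) equals

$$
\tfrac12\big(\|\mathsf I+a\Gamma\|_F^2-N\big)-\log\det(\mathsf I+a\Gamma)=\sum_{k=1}^N\Big(\frac{a+a^2/2}k-\log\Big(1+\frac ak\Big)\Big),
$$

which has the stated expansion.

For (c), fix an integer $T>2$ and let $z_k=k^{-1/2}\mathbf1\{n<k\le Tn\}$, where $1\le n\le N/T$. On its support, $(\Gamma z)_k\ge2z_k-2\sqrt{n+1}/k$. Hence $\langle z,\Gamma z\rangle\ge2\|z\|^2-6$, and (a) gives $\|\Gamma z-2z\|^2\le24$. Also $\|z\|^2\ge\log(T/2)$. Take $T$ large, normalize, and use the disjoint supports given by $n=1,T,T^2,\dots$. ∎

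**Lemma D.2.** *Let $m,Z_1,Z_2,\dots$ be independent standard Gaussians, and put $X_k=m+Z_k$. Let $\hat m_k$ be a function of $X_1,\dots,X_k$ and an independent random element. For $\epsilon\in(0,1)$ and $N\ge2$,*

$$
\mathbb P\Big(\sum_{k=0}^{N-1}(\hat m_k-m)^2\le(1-\epsilon)\log N\Big)\le\frac{c_\epsilon}{\log N},
$$

*where $c_\epsilon$ depends only on $\epsilon$.*

*Proof.* Condition on the independent element and put $e_k=\hat m_k-m$. Let $p_m$ be the density of $(X_1,\dots,X_N)$ given $m$, and let $\bar p$ be its marginal density. Let $\hat p$ be the density under which each $X_{k+1}$ is conditionally $\mathcal N(\hat m_k,1)$. Then

$$
\log\frac{p_m}{\hat p}=\frac12\sum_{k<N}e_k^2-\sum_{k<N}e_kZ_{k+1}.
$$

By Bayes' formula, $p_m/\bar p=\sqrt{N+1}\,e^{(m^2-\xi^2)/2}$, where $\xi\sim\mathcal N(0,1)$ is the standardized posterior error. Therefore

$$
\frac12\sum_{k<N}e_k^2\ge\frac12\log N-\frac{\xi^2}2-\log\frac{\hat p}{\bar p}+\sum_{k<N}e_kZ_{k+1}.
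$$

On the event in question, one of $\xi^2/2$, $\log(\hat p/\bar p)$ and $-\sum_k e_kZ_{k+1}$ is at least $\frac\epsilon6\log N$. Markov's inequality handles the first two, since $\mathbb E\xi^2=\mathbb E(\hat p/\bar p)=1$. On the same event, $\sum_ke_kZ_{k+1}$ equals

$$
\sum_{k<N}e_kZ_{k+1}\,\mathbf1\Big\{\sum_{i\le k}e_i^2\le\log N\Big\}.
$$

This is a martingale sum with second moment at most $\log N$, so Chebyshev's inequality handles the third. ∎

**Lemma D.3.** *Under Assumption 3.1, let $M\succeq0$ be $\mathcal F_k$-measurable with $2v\|M\|<1$, and let $T_k$ be as in Appendix C. Then*

$$
\mathbb E\big[e^{\zeta_{k+1}^\top M\zeta_{k+1}}\mid\mathcal F_k\big]\le\exp\Big(\frac{v\operatorname{tr}M}{1-2v\|M\|}\Big),\qquad
\mathbb E\big[e^{T_k/(8v)}\mid\mathcal F_k\big]\le1+2^{d/2}e^{-k/(32v)}.
$$

*Proof.* Following [23], write $e^{\zeta^\top M\zeta}=\mathbb E_Ze^{\langle(2M)^{1/2}Z,\zeta\rangle}$ for an independent standard Gaussian vector $Z$. Assumption 3.1 bounds the first conditional expectation by $\det(\mathsf I-2vM)^{-1/2}$. The first claim follows from $-\log(1-s)\le s/(1-s)$.

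For the second, use $e^{T_k/(8v)}\le1+e^{-k/(32v)}e^{\|\zeta_{k+1}\|^2/(4v)}$ and the determinant bound with $M=\mathsf I/(4v)$. ∎
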